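\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Cf}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aiso}{\alpha_{\mathrm{iso}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sk}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sharp lower bounds for the heavy tails of\\ Stochastic Gradient Descent via frame energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear regression, Stochastic Gradient Descent (SGD) is an affine recursion $X_n=A_nX_{n-1}+B_n$ with i.i.d.\ symmetric matrices $A_n$. Its tail index $\alpha$ solves $k(\alpha)=1$, where $k(s)$ is the growth rate of $\E\norm{A_1\cdots A_n}^s$. Damek and Mentemeier \cite{DM} showed that $k(s)$ equals a one-step average $h(s)$ if the law of $A_1$ is invariant under rotations. We determine exactly what remains of this formula for arbitrary laws: the smallest possible value of $k(s)/h(s)$ is the minimal $s$-frame energy of a probability measure on the sphere, divided by the energy of the uniform measure. Thus $k(s)\ge h(s)$ for all laws if and only if $s$ is an even integer, and $k(s)\ge h(s)/3$ for all $s\ge2$, where $1/3$ is optimal. It follows that $\alpha$ is at most the rotation invariant tail index rounded up to an even integer. Data sets built from Kerdock and BCH codes show that the rounding is necessary. For instance, changing only the directions of the data can raise the tail index from $2+\eps$ to $4-\eps$, but never above $4$.
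\end{abstract}

\section{Introduction}

\subsubsection*{Stochastic Gradient Descent}

Let $(a,y)$ be a random element of $\R^d\times\R$, consisting of a feature vector and a label. We look for a parameter $x\in\R^d$ that minimizes the expectation of the loss
$$\ell(x,a,y)=\tfrac12(a^\top x-y)^2+\tfrac\delta2|x|^2 .$$
The case $\delta=0$ is least squares, and $\delta>0$ is ridge regression. SGD with step size $\eta>0$ and batch size $b$ draws independent copies $(a_{i,n},y_{i,n})_{i\le b}$ of $(a,y)$ at time $n$ and moves against their average gradient. Its iterates satisfy
\begin{equation}\label{eq:SRE}
X_n=A_nX_{n-1}+B_n,\qquad A_n=(1-\eta\delta)\Id-\frac\eta b\sum_{i=1}^ba_{i,n}a_{i,n}^\top,\qquad B_n=\frac\eta b\sum_{i=1}^by_{i,n}a_{i,n}.
\end{equation}
By theorems of Kesten \cite{Kesten} and of Guivarc'h and Le Page \cite{GLP}, the stationary solution $R$ of such a recursion typically satisfies $\P(|R|>t)\sim Ct^{-\alpha}$. The tail index $\alpha$ is the positive solution of $k(\alpha)=1$, where
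\begin{equation}\label{eq:k}
k(s)=\lim_{n\to\infty}\big(\E\norm{A_1\cdots A_n}^s\big)^{1/n}.
\end{equation}

This limit can rarely be evaluated. An exception is the \emph{isotropic} case, by which we mean that the law of $A_1$ is invariant under conjugation by orthogonal matrices. Then $k(s)$ is equal to
\begin{equation}\label{eq:h}
h(s)=\int_S\E|A_1x|^s\,\sigma(dx),
\end{equation}
where $\sigma$ is the uniform distribution on the unit sphere $S$. This was proved by G\"urb\"uzbalaban, \c{S}im\c{s}ekli and Zhu \cite[Theorem 3]{GSZ} for standard Gaussian data and by Damek and Mentemeier \cite[Theorem 3.6]{DM} under rotation invariance. The idea goes back to Cohen and Newman \cite{CN}. The results of \cite{DM} on the dependence of $\alpha$ on $\eta$ and $b$ rest on this formula.

\subsubsection*{Summary of results}

Finite data sets, which are a main motivation of \cite{DM}, are not isotropic. The quantity $h(s)$ still makes sense for them. It is the function $k$ of the model in which each batch is rotated at random, and we write $\aiso$ for the tail index of that model. For $b=1$ this amounts to keeping the length of each feature vector and making its direction uniform. How far can the identity $k=h$ be extended? Can a good choice of directions give lighter tails than the uniform one, and by how much?

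Upper bounds for $k$ come from submultiplicativity of the norm. To show that tails are heavy one needs lower bounds, and these have to control cancellation in the product. Morris \cite{Morris} proved a general lower bound with a constant that is polynomial in $d$. Other bounds, for integer $s$, are given in \cite{OPJ}, and for even $s$ there is an exact formula in terms of Kronecker powers \cite{Protasov,Zhou}.

We find the optimal bound for symmetric matrices, for every $d$ and $s$. It involves the \emph{$s$-frame energy} $I_s(\nu)=\iint|\sk{x,y}|^s\,\nu(dx)\nu(dy)$ of a probability measure $\nu$ on $S$, which is studied in discrete geometry \cite{BGMPV,EO,Sid}. Theorem \ref{th:main} states that
$$\min_{\text{laws of }A_1}\ \frac{k(s)}{h(s)}\;=\;\min_\nu\ \frac{I_s(\nu)}{I_s(\sigma)} .$$
Neither irreducibility nor invertibility is assumed. In suitable dimensions and ranges of $s$, extremal data sets are the icosahedron, the roots of $E_8$ and the minimal vectors of the Leech lattice. We also obtain the best constant in the estimate $\E\norm{A_1\cdots A_n}^s\le C_sk(s)^n$ used in \cite{DM}, see Corollary \ref{cor:products}, and the best dimension-free bound, see Theorem \ref{th:constant}.

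For the tail index, $\aiso\le2m$ implies $\alpha\le2m$ for every integer $m\ge1$. In Theorem \ref{th:index} we show that this bound is optimal whenever $\aiso\le4$, and on an interval to the left of each even integer. Theorem \ref{th:rank1} shows that in plain least squares, in every dimension and for every batch size, the even integers are the only levels at which such an implication holds.

Section \ref{sect:prelim} fixes the notation and Section \ref{sect:results} contains the statements. The lower bound is proved in Section \ref{sect:lower}, the energy estimates in Section \ref{sect:energy}, and the examples are constructed in Section \ref{sect:models}.

\section{Assumptions, Notations and Preliminaries}\label{sect:prelim}

Throughout, $d\ge2$. We write $|\cdot|$ for the Euclidean norm, $\norm{\cdot}$ for the operator norm, $e_1,\dots,e_d$ for the standard basis, and $\nu(f)=\int f\,d\nu$. Let $G=(G_1,\dots,G_d)$ be a standard Gaussian vector. For $s\ge0$ put
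$$M_s:=\E|G_1|^s,\qquad c_s:=\int_S|\sk{x,e_1}|^s\,\sigma(dx)=\frac{M_s}{\E|G|^s}.$$
We have $M_{s+2}=(s+1)M_s$ and $\E|G|^{s+2}=(s+d)\E|G|^s$, and
\begin{equation}\label{eq:cs}
c_{s+2}=\frac{s+1}{s+d}\,c_s,\qquad \lim_{d\to\infty}d^{s/2}c_s=M_s,\qquad \int_S|\sk{z,y}|^s\,\sigma(dy)=c_s|z|^s\quad(z\in\R^d).
\end{equation}

\subsubsection*{Stochastic Recurrence Equations}

Let $(A_n,B_n)$ be i.i.d.\ copies of a pair $(A,B)$, and let $\Pi_n=A_1\cdots A_n$. For $s>0$ with $\E\norm A^s<\infty$, define $k(s)$ and $h(s)$ by \eqref{eq:k} and \eqref{eq:h}. Submultiplicativity gives $k(s)^n\le\E\norm{\Pi_n}^s$. If $\norm A$ has all moments, we set
$$\alpha:=\sup\{s>0:k(s)<1\},\qquad\aiso:=\sup\{s>0:h(s)<1\},$$
with $\sup\emptyset=0$. By H\"older's inequality, $k$ and $h$ are log-convex, hence continuous on $(0,\infty)$, and $k(s)^{1/s}$ and $h(s)^{1/s}$ are nondecreasing. Therefore, for $s>0$,
\begin{equation}\label{eq:index}
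s<\alpha\iff k(s)<1,\qquad\qquad s<\aiso\iff h(s)<1 .
\end{equation}

\subsubsection*{The Setup}

The lower bounds need only the following assumption, which holds for every random symmetric matrix:
\begin{equation}\tag{T}\label{T}
A^\top\text{ has the same law as }A.
\end{equation}
If $A$ satisfies \eqref{T}, so does $\Pi_n$. Our examples belong to the model
\begin{equation}\tag{Ridge}\label{Ridge}
A=(1-\eta\delta)\Id-\frac\eta b\sum_{i=1}^ba_ia_i^\top,\qquad B=\frac\eta b\sum_{i=1}^by_ia_i,\qquad 0\le\eta\delta<1,
\end{equation}
with i.i.d.\ pairs $(a_i,y_i)$. As in \cite{DM}, the case $\delta=0$ is called (Rank1). We speak of \emph{finite data} if $(a_1,y_1)$ is uniformly distributed on a finite set.

\subsubsection*{Geometric Assumptions}

Condition (i-p-nc) of \cite{DM} requires that the closed semigroup generated by the support of $A$ in $GL(d,\R)$ has three properties, $A$ being invertible.
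\begin{enumerate}
\item It preserves no finite union of nonzero proper subspaces.
\item It contains a matrix with a simple eigenvalue that exceeds all others in modulus.
\item It preserves no nonzero closed convex cone that is free of lines.
\end{enumerate}
We call a model \eqref{Ridge} \emph{regular} if it has finite data, satisfies (i-p-nc), has $\P(Ax+B=x)<1$ for all $x$, and has $0<\alpha<\infty$. In all our examples the labels are uniform random signs, independent of the features. The condition $\P(Ax+B=x)<1$ then holds as soon as one feature vector is nonzero.

\begin{proposition}\label{prop:GLP}
For a regular model, \eqref{eq:SRE} has a unique stationary law, and a random vector $R$ with this law satisfies $\lim_{t\to\infty}t^\alpha\P(|R|>t)\in(0,\infty)$.
\end{proposition}

\begin{proof}[Source]
This is a case of \cite[Theorem 5.2]{GLP}, restated in \cite[Theorem 3.1]{DM}. The moment hypotheses there hold because $(A,B)$ takes finitely many values and $A$ is invertible. We have $k(\alpha)=1$ by continuity. By Jensen's inequality, the top Lyapunov exponent is at most $s^{-1}\log k(s)$, which is negative for $s<\alpha$.
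\end{proof}

\subsubsection*{Frame Energies}

For $s>0$ and a probability measure $\nu$ on $S$, define the potential, the energy and the minimal energy by
$$U^\nu(x):=\int_S|\sk{x,y}|^s\,\nu(dy),\qquad I_s(\nu):=\nu(U^\nu),\qquad\En_d(s):=\min_\nu I_s(\nu).$$
The minimum exists by weak compactness, and it is positive. Note that $\sigma(U^\nu)=c_s$ for every $\nu$. In particular $I_s(\sigma)=c_s$. The next result is not needed in the proofs, but it makes our constants explicit in several cases.

\begin{proposition}\label{prop:table}
The minimal energy has the following values.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
$d$ & range of $s$ & $\En_d(s)$ & a minimizer\\\hline
any & $(0,2]$ & $1/d$ & orthonormal basis\\
$2$ & $(2m-2,2m]$ & $\frac1{m+1}\sum_{j=0}^m|\cos\frac{\pi j}{m+1}|^s$ & regular $(2m+2)$-gon\\
$3$ & $[2,4]$ & $(1+5^{1-s/2})/6$ & icosahedron\\
$8$ & $[4,6]$ & $(1+56\cdot2^{-s})/120$ & roots of $E_8$\\
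$24$ & $[8,10]$ & $(1+4600\cdot2^{-s}+47104\cdot4^{-s})/98280$ & Leech minimal vectors
\end{tabular}
\end{center}
\end{proposition}

\begin{proof}[Source]
By \cite[Theorem 1.1]{BGMPV}, the uniform measure on a tight spherical $(2m+1)$-design minimizes $I_s$ for $2m-2\le s\le2m$. The configurations listed are such designs. The first line is due to Ehler and Okoudjou \cite{EO}.
\end{proof}

\subsubsection*{Preliminaries}

Fix $s>0$. For a $d\times d$ matrix $g$ let
$$\phi(g):=\frac1{c_s}\int_S|gx|^s\,\sigma(dx)=\frac1{c_s^2}\iint|\sk{gx,y}|^s\,\sigma(dx)\sigma(dy),$$
so that $h(s)=c_s\E\phi(A)$. Then
\begin{equation}\label{eq:phi}
\phi(g^\top)=\phi(g),\qquad\phi(g)\ge\norm g^s,\qquad\phi(vv^\top)=1\quad(v\in S).
\end{equation}
For the inequality, choose $u\in S$ with $|g^\top u|=\norm g$ and use $|gx|\ge|\sk{x,g^\top u}|$.

Let $\Cf_s$ be the space of continuous $f:\R^d\to\R$ with $f(tx)=|t|^sf(x)$ for all $t\in\R$, normed by the maximum of $|f|$ on $S$. It contains $q(x):=|x|^s$ and every potential $U^\nu$. The transfer operator on $\Cf_s$ is $P^sf(x):=\E f(Ax)$. We write $\rho$ for the spectral radius.

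\begin{lemma}\label{lem:test}
We have $\rho(P^s)=k(s)$. Let $Q$ be a positive operator on $\Cf_s$, and let $f\in\Cf_s$ be strictly positive on $S$. Then $Qf\le\lambda f$ implies $\rho(Q)\le\lambda$, and $Qf=\lambda f$ implies $\rho(Q)=\lambda$.
\end{lemma}

\begin{proof}
Positivity gives $\norm{Q^n}=\max_SQ^nq$. Since $f$ lies between two positive multiples of $q$, the assertions on $Q$ follow. Further, $\norm{(P^s)^n}=\max_{x\in S}\E|\Pi_nx|^s$, and by \eqref{eq:phi} this lies between $c_s\E\norm{\Pi_n}^s$ and $\E\norm{\Pi_n}^s$.
\end{proof}

If $O$ is a Haar distributed orthogonal matrix independent of $A$, then $\E q(OAO^\top x)=h(s)q(x)$. So $h$ is indeed the function $k$ of $OAO^\top$.

\section{Main results}\label{sect:results}

\subsection{The range of $k(s)$ without rotation invariance}

\begin{theorem}\label{th:main}
Assume \eqref{T}. Let $s>0$ and $0<\E\norm A^s<\infty$. Then
\begin{equation}\label{eq:main}
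\frac{\En_d(s)}{c_s}\;\le\;\frac{k(s)}{h(s)}\;\le\;\frac1{c_s}.
\end{equation}
Every value in this interval is attained by a random projection $A=vv^\top$ with $v\in S$. The lower bound is attained if the law of $v$ minimizes $I_s$.
\end{theorem}

The upper bound is immediate, so the content of the theorem is the lower bound. It fails without \eqref{T}, as a constant nilpotent matrix shows. Applied to $\Pi_n$, it controls all finite products.

\begin{corollary}\label{cor:products}
Under the assumptions of Theorem \ref{th:main},
$$k(s)^n\le\E\norm{\Pi_n}^s\le\frac{k(s)^n}{\En_d(s)}\qquad\text{for all }n\ge1 .$$
For $A=vv^\top$ with the law of $v$ minimizing $I_s$, the second inequality is an equality for every $n$.
\end{corollary}

\begin{remark}
In \cite[Proposition 2.1]{DM}, which is taken from \cite{GLP}, the bound $\E\norm{\Pi_n}^s\le C_sk(s)^n$ is stated under (i-p-nc) with a constant that depends on the law. The closest uniform bound known to us is \cite[Proposition 3.1]{Morris}. For symmetric $A$ it yields $\E\norm A^s\le\max\{d^2,d^{1+s}\}\,k(s)$. The optimal constant $1/\En_d(s)$ is at most $\max\{d,d^{s/2}\}$, see \eqref{eq:crude}. In \cite{GSZ} the tail index for general data is bounded from below by means of $\E\norm A^\alpha\ge1$. Corollary \ref{cor:products} supplies the sharp converse $\E\norm A^\alpha\le1/\En_d(\alpha)$.
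\end{remark}

We next describe the optimal constant $\theta_d(s):=\En_d(s)/c_s$ in the inequality $k(s)\ge\theta_d(s)h(s)$.

\begin{theorem}\label{th:constant}
Let $s>0$.
\begin{enumerate}
\item $\theta_d(s)=1$ if $s$ is an even integer, and $\theta_d(s)<1$ otherwise.
\item If $m\ge1$ is an integer and $s\ge2m$, then $\theta_d(s)\ge\frac{2m-1}{2m+1}$ for all $d$.
\item $\inf_d\theta_d(s)=0$ for $s<2$, and $\inf_d\theta_d(s)=1/M_s$ for $2\le s<4$.
\end{enumerate}
In particular, under \eqref{T} we have $k(s)\ge\frac13h(s)$ for all $s\ge2$ with $\E\norm A^s<\infty$ and all $d$. The constant $\frac13$ cannot be increased.
\end{theorem}

\begin{remark}
As a statement about energies, part 1 is known, see \cite{Sid} and \cite[Section 2.2]{BGMPV}. For even $s$, the inequality $k(s)\ge h(s)$ can also be read off the formula $k(s)=\rho(\E A^{\otimes s})$ of \cite{Protasov,Zhou}. Indeed, $\E A^{\otimes s}$ is symmetric, and $h(s)$ is its Rayleigh quotient at $\int x^{\otimes s}\sigma(dx)$. For all other $s$ the kernel $|\sk{x,y}|^s$ is indefinite, and this argument is not available.
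\end{remark}

\subsection{How light can the tails be?}

For $\beta>0$, let $\Psi(\beta)$ be the supremum of $\alpha$ over all regular models \eqref{Ridge}, in all dimensions, that have $b=1$, feature vectors of unit length, and $\aiso=\beta$. By Proposition \ref{prop:GLP}, it is a supremum of actual tail indices.

\begin{theorem}\label{th:index}
Assume \eqref{T} and that $\norm A$ has all moments. Then for every integer $m\ge1$,
\begin{equation}\label{eq:round}
\aiso\le2m\quad\Longrightarrow\quad\alpha\le2m .
\end{equation}
Hence $\Psi(\beta)\le2\lceil\beta/2\rceil$. Conversely:
\begin{enumerate}
\item $\Psi(\beta)=2$ for $0<\beta\le2$, and $\Psi(\beta)=4$ for $2<\beta\le4$.
\item $\Psi(\beta)=2m$ whenever $\beta\le2m$ and $M_\beta^{2m/\beta}>M_{2m}-1$. For every $m$, this holds on an interval $(\beta_m,2m]$ with $\beta_m<2m$.
\item $\Psi(\beta)>\beta$ unless $\beta$ is an even integer.
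\end{enumerate}
\end{theorem}

\begin{remark}
For $b=1$, the number $\aiso$ depends on the data only through $d$ and the law of $|a_1|$. So \eqref{eq:round} certifies heavy tails from the lengths of the feature vectors alone. We do not determine $\Psi(\beta)$ for the values $\beta>4$ that lie outside the intervals of part 2. There we only know that $\beta<\Psi(\beta)\le2\lceil\beta/2\rceil$.
\end{remark}

\subsection{Least squares: the model (Rank1)}

The examples behind Theorem \ref{th:index} have $\eta\delta$ close to $1$. The following limits to improvement are already present without a ridge penalty.

\begin{theorem}\label{th:rank1}
Consider the model {\rm(Rank1)}.
\begin{enumerate}
\item For all $d$ and $s$, both constants in \eqref{eq:main} remain optimal among the models with $b=1$, finite data and {\rm(i-p-nc)}.
\item Let $d\ge2$, $b\ge1$ and $s>0$. A regular model with $0<\aiso<s<\alpha$ exists if and only if $s$ is not an even integer.
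\item Let $0<s'<s<2$. For all large $d$ there is a regular model with $b=1$, $\aiso<s'$ and $\alpha>s$.
\end{enumerate}
\end{theorem}

\section{The lower bound: Proofs of Theorem \ref{th:main} and Corollary \ref{cor:products}}\label{sect:lower}

In this section $s>0$ is fixed, and $\En=\En_d(s)$. We begin with the extremal example.

\begin{lemma}\label{lem:example}
Let $\nu$ minimize $I_s$, let $v$ have law $\nu$, and let $A=vv^\top$. Then $U^\nu\ge\En$ on $S$, and
$$P^sU^\nu=\En\,U^\nu,\qquad k(s)=\En,\qquad h(s)=c_s,\qquad\E\norm{\Pi_n}^s=\En^{n-1}.$$
\end{lemma}

\begin{proof}
For $x\in S$, the derivative of $I_s((1-t)\nu+t\delta_x)$ at $t=0$ is $2(U^\nu(x)-\En)$, so $U^\nu\ge\En$ on $S$. As $\nu(U^\nu)=\En$, we get $U^\nu(v)=\En$ almost surely. Hence $P^sU^\nu(x)=\E[|\sk{v,x}|^sU^\nu(v)]=\En\,U^\nu(x)$, and $k(s)=\En$ by Lemma \ref{lem:test}. The value of $h(s)$ comes from \eqref{eq:phi}. Finally, $\norm{\Pi_n}^s=\prod_{i<n}|\sk{v_i,v_{i+1}}|^s$, and we integrate out $v_n,\dots,v_2$ in turn.
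\end{proof}

We have to show that no law does better. The idea is to minimize $k(s)$ over all laws with $\E\phi(A)=1$. At a minimizer, the eigenfunction of $P^s$ is a potential $U^\nu$, with some minimum $r_*$ on $S$. One always has $k(s)\ge r_*$. Moving a little mass to the projection onto a minimum point of $U^\nu$ cannot lower $k(s)$, and this gives $k(s)I_s(\nu)\le r_*^2$. Together these yield $k(s)\ge I_s(\nu)$. To make the eigenfunction unique and the eigenvalue positive, we add a small operator of rank one.

\begin{proof}[Proof of \eqref{eq:main}]
The upper bound follows from $k(s)\le\E\norm A^s\le\E\phi(A)$. We prove the lower bound.

\medskip\noindent\textbf{Step 1}: \emph{Normalization.} The set $K=\{g:\phi(g)=1\}$ is compact by \eqref{eq:phi}. Let $\mathcal L$ be the set of probability measures on $K$ that are invariant under transposition. It is convex and weakly compact. For $\mu\in\mathcal L$ and $f\in\Cf_s$ put $P_\mu f(x)=\int f(gx)\,\mu(dg)$.

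Weight the law of $A$ by the density $\phi/\E\phi(A)$, and let $\mu$ be the image of this measure under $g\mapsto\phi(g)^{-1/s}g$. Then $\mu\in\mathcal L$ by \eqref{T} and \eqref{eq:phi}. By homogeneity, $P^s=\E\phi(A)\,P_\mu$. So it suffices to prove
\begin{equation}\label{eq:goal}
\rho(P_\mu)\ge\En\qquad\text{for all }\mu\in\mathcal L .
\end{equation}
Fix $\eps>0$ and define
$$Q_\mu f:=P_\mu f+\eps\,\sigma(f)\,q,\qquad\kappa(\mu):=\rho(Q_\mu).$$

\noindent\textbf{Step 2}: \emph{The eigenfunction is a potential.} This step follows \cite{Kesten,GLP}. The probability measures on $S$ that are invariant under $x\mapsto-x$ are exactly the positive functionals $\nu$ on $\Cf_s$ with $\nu(q)=1$. On this compact convex set, the map $\nu\mapsto\nu Q_\mu/\nu(Q_\mu q)$ is continuous, since the denominator is at least $\eps$. By the Schauder--Tychonoff theorem it has a fixed point, which we call an \emph{eigenmeasure}.

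Let $\nu$ be any eigenmeasure, so that $\nu Q_\mu=\lambda\nu$ with $\lambda>0$, and let $r=U^\nu$. We apply this identity to the function $|\sk{x,\cdot}|^s$. Using the invariance of $\mu$ and $\sigma(r)=c_s$, we obtain
\begin{equation}\label{eq:eigen}
\lambda r(x)=\int r(g^\top x)\,\mu(dg)+\eps c_s|x|^s=Q_\mu r(x).
\end{equation}
In particular,
\begin{equation}\label{eq:positive}
r\ge\eps c_s/\lambda\quad\text{on }S,
\end{equation}
and Lemma \ref{lem:test} gives $\lambda=\kappa(\mu)$.

The function $r$ does not depend on the choice of the eigenmeasure. Indeed, let $r'$ be the potential of a second one, let $t=\min_Sr'/r$, and put $f=r'-tr$. Then $f\ge0$, and $f(x)=0$ for some $x\in S$. Hence $0=\kappa(\mu)f(x)=Q_\mu f(x)\ge\eps\sigma(f)$, so $f=0$. Since $\sigma(r)=\sigma(r')=c_s$, we have $t=1$. We may therefore write $r=r_\mu$.

\medskip\noindent\textbf{Step 3}: \emph{Continuity.} Let $\mu_n\to\mu$ in $\mathcal L$, and let $\nu_n$ be eigenmeasures for $\mu_n$. Every subsequence has a further subsequence along which $\nu_n$ converges weakly to some $\nu$. Along it $\mu_n\otimes\nu_n\to\mu\otimes\nu$, so $\nu_n(Q_{\mu_n}f)\to\nu(Q_\mu f)$ for all $f\in\Cf_s$. Taking $f=q$, we see that $\kappa(\mu_n)$ converges along this subsequence. Then $\nu$ is an eigenmeasure for $\mu$, with the limit as its eigenvalue. By Step 2, this limit is $\kappa(\mu)$, and $U^\nu=r_\mu$. It follows that along the full sequence
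$$\kappa(\mu_n)\to\kappa(\mu),\qquad r_{\mu_n}\to r_\mu\quad\text{pointwise.}$$
All potentials are bounded by $1$ on $S$, so dominated convergence applies to them.

\medskip\noindent\textbf{Step 4}: \emph{Variation at a minimizer.} By Step 3, $\kappa$ attains its minimum $\kappa_0$ over $\mathcal L$ at some $\mu_0$. Let $\nu$ be an eigenmeasure for $\mu_0$ and $r=U^\nu$. Choose $v\in S$ with $r(v)=r_*:=\min_Sr$.

Let $\mu_1$ be the point mass at $vv^\top$, which belongs to $\mathcal L$. For $0<t<1$ put $\mu_t=(1-t)\mu_0+t\mu_1$ and $r_t=r_{\mu_t}$. Then $Q_{\mu_t}=(1-t)Q_{\mu_0}+tQ_{\mu_1}$, and $Q_{\mu_1}r_t(x)=|\sk{v,x}|^sr_t(v)+\eps c_s$ on $S$. Integrating $\kappa(\mu_t)r_t=Q_{\mu_t}r_t$ against $\nu$ gives
$$\kappa(\mu_t)\,\nu(r_t)=(1-t)\,\kappa_0\,\nu(r_t)+t\big(r(v)r_t(v)+\eps c_s\big).$$
Since $\kappa(\mu_t)\ge\kappa_0$, we get $\kappa_0\nu(r_t)\le r(v)r_t(v)+\eps c_s$. Letting $t\to0$ yields
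\begin{equation}\label{eq:variation}
\kappa_0\,I_s(\nu)\le r_*^2+\eps c_s .
\end{equation}

\noindent\textbf{Step 5}: \emph{Conclusion.} For every $g\in K$, by \eqref{eq:cs} and \eqref{eq:phi},
$$\int_S|gx|^s\,\nu(dx)=\frac1{c_s}\int_Sr(g^\top y)\,\sigma(dy)\ge r_*\,\phi(g^\top)=r_* .$$
Hence $\kappa_0=\nu(Q_{\mu_0}q)\ge r_*$. With \eqref{eq:positive}, this also gives $\kappa_0^2\ge\kappa_0r_*\ge\eps c_s$. Dividing \eqref{eq:variation} by $\kappa_0$, we find
$$\En\le I_s(\nu)\le\kappa_0+\sqrt{\eps c_s}.$$
Now let $\mu\in\mathcal L$ be arbitrary. For every $n$,
$$\norm{Q_\mu^n}^{1/n}\ge\kappa(\mu)\ge\kappa_0\ge\En-\sqrt{\eps c_s}.$$
Letting $\eps\to0$ with $n$ fixed gives $\norm{P_\mu^n}^{1/n}\ge\En$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:products}]
The matrix $\Pi_n$ satisfies \eqref{T}, and its growth rate \eqref{eq:k} is $k(s)^n>0$. Thus \eqref{eq:main} and \eqref{eq:phi} give $k(s)^n\ge\En\,\E\phi(\Pi_n)\ge\En\,\E\norm{\Pi_n}^s$. The case of equality is Lemma \ref{lem:example}.
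\end{proof}

We will use the following consequence several times. It is also contained in \cite[Theorem 2.1]{Morris}.

\begin{lemma}\label{lem:cont}
On the set of laws that satisfy \eqref{T} and are supported in a fixed compact set, $k(s)$ and $h(s)$ are weakly continuous.
\end{lemma}

\begin{proof}
The quantities $h(s)$ and $k_n:=(\E\norm{\Pi_n}^s)^{1/n}$ are weakly continuous. The $k_n$ are uniformly bounded and satisfy $\En^{1/n}k_n\le k(s)\le k_n$, so they converge to $k(s)$ uniformly.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:main}]
Let $A=vv^\top$, where $v$ has law $(1-t)\nu+t\delta_{e_1}$ and $\nu$ minimizes $I_s$. Then $h(s)=c_s$ for all $t\in[0,1]$. The value $k(s)$ is continuous in $t$, and it equals $\En$ at $t=0$ and $1$ at $t=1$.
\end{proof}

\section{Estimates for the frame energy: Proof of Theorem \ref{th:constant}}\label{sect:energy}

\subsection{Measures of small energy}

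By \eqref{eq:cs}, the uniform measure has energy about $M_sd^{-s/2}$ in high dimension. A code with about $d^m$ words can do better for $s<2m$. Pairs of equal words then carry a fixed fraction of $I_{2m}$, but a negligible part of $I_s$.

\begin{lemma}\label{lem:codes}
Let $s>0$.
\begin{enumerate}
\item If $s<4$, then $\liminf_{d\to\infty}d^{s/2}\En_d(s)\le1$.
\item If $m\ge1$ is an integer and $s<2m$, then $\liminf_{d\to\infty}d^{s/2}\En_d(s)\le(M_{2m}-1)^{s/(2m)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1}: For $d=4^j$, Kerdock codes provide $d/2+1$ orthonormal bases of $\R^d$ such that $|\sk{x,y}|=d^{-1/2}$ whenever $x$ and $y$ belong to different bases \cite{CS,CCKS}. The uniform measure on their union has energy
$$\frac{1+\frac12d^2\,d^{-s/2}}{d(d/2+1)}=\frac{2+d^{2-s/2}}{d(d+2)}.$$
For $s<4$ this is $(1+o(1))d^{-s/2}$.

\medskip\noindent\textbf{Part 2}: We use the construction of $2m$-wise independent signs from BCH codes, see \cite{ABI}. Let $d=2^j-1$, and index the coordinates of $\R^d$ by the nonzero elements $z$ of the field $\F_{2^j}$. Put $w_z=(z,z^3,\dots,z^{2m-1})\in\F_{2^j}^m$.

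No nonempty set of at most $2m$ of these vectors has sum zero. Otherwise the power sums of the corresponding $z$ would vanish for all odd exponents below $2m$. By squaring, they would vanish for all exponents $1,\dots,2m$, which contradicts the invertibility of a Vandermonde matrix.

Let $L$ be uniform among the $(d+1)^m$ maps $\F_{2^j}^m\to\F_2$ that are linear over $\F_2$. The signs $(-1)^{L(w_z)}$ are then uniform and $2m$-wise independent. Put $v_L=d^{-1/2}((-1)^{L(w_z)})_z\in S$. Let $L'$ be an independent copy of $L$, and let $Z=\sk{v_L,v_{L'}}$. As $L+L'$ is uniform, $dZ$ has the same moment of order $2m$ as a sum of $d$ independent signs. This is at most the corresponding Gaussian moment, so $\E Z^{2m}\le M_{2m}d^{-m}$.

The event $L=L'$ has probability $(d+1)^{-m}$, and $Z=1$ on it. By Jensen's inequality,
$$\En_d(s)\le\E|Z|^s\le(d+1)^{-m}+\big(M_{2m}d^{-m}-(d+1)^{-m}\big)^{s/(2m)} .$$
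Multiply by $d^{s/2}$ and let $j\to\infty$.
\end{proof}

\subsection{Lower bounds for the energy}

The next formula is classical. We include its short derivation.

\begin{lemma}\label{lem:FH}
Let $s\ge0$, and let $Y$ be a spherical harmonic of degree $2j$. For $x\in S$,
$$\int_S|\sk{x,y}|^sY(y)\,\sigma(dy)=c_s\,\omega_j(s)\,Y(x),\qquad\omega_j(s):=\prod_{l=0}^{j-1}\frac{s-2l}{s+d+2l}.$$
\end{lemma}

\begin{proof}
By the Funk--Hecke theorem, the integral is $Y(x)$ times a factor that depends on $Y$ only through its degree. Take $Y(y)=\mathrm{Re}\,(y_1+iy_2)^{2j}$ and $x=e_1$. In Gaussian terms, the factor is
$$\E\big[|G_1|^sH_{2j}(G_1)\big]\big/\,\E|G|^{s+2j},$$
where $H_{2j}(t)=\E(t+iG_2)^{2j}$ is the monic Hermite polynomial. The denominator equals $\E|G|^s\prod_{l<j}(s+d+2l)$. Since $M_{s+2}=(s+1)M_s$, the numerator is $M_s$ times a monic polynomial in $s$ of degree $j$. This polynomial vanishes at $s=0,2,\dots,2j-2$, because $H_{2j}$ is orthogonal to polynomials of lower degree.
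\end{proof}

\begin{proof}[Proof of Theorem \ref{th:constant}]
\textbf{Part 1}: Suppose that $s$ is not an even integer, and let $j=\lceil s/2\rceil+1$. Exactly one factor of $\omega_j(s)$ is negative and none is zero. Let $Y\ne0$ be a real spherical harmonic of degree $2j$ with $|Y|\le1$. The probability measure $(1+Y)\sigma$ has energy $c_s(1+\omega_j(s)\sigma(Y^2))<c_s$.

For an even exponent $2m$ the kernel is a polynomial. Its expansion in spherical harmonics gives, for every $\nu$,
$$I_{2m}(\nu)=c_{2m}\Big(1+\sum_{j=1}^m\omega_j(2m)\sum_Y\nu(Y)^2\Big).$$
Here $Y$ runs through an orthonormal basis of the harmonics of degree $2j$ in $L^2(\sigma)$. For $1\le j\le m$ we have $0\le\omega_j(2m-2)\le\omega_j(2m)$. With the convention $I_0=1$, it follows that
\begin{equation}\label{eq:mono}
\frac{I_{2m}(\nu)}{c_{2m}}\ge\frac{I_{2m-2}(\nu)}{c_{2m-2}}\ge1\qquad(m\ge1).
\end{equation}
In particular $\theta_d(2m)=1$.

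\medskip\noindent\textbf{Part 2}: The claimed bound increases with $m$, so we may assume $s=2m+2u$ with $0\le u\le1$. H\"older's inequality and \eqref{eq:mono} give
$$I_s(\nu)\ge I_{2m}(\nu)\Big(\frac{I_{2m}(\nu)}{I_{2m-2}(\nu)}\Big)^u\ge c_{2m}\Big(\frac{c_{2m}}{c_{2m-2}}\Big)^u,\qquad c_s\le c_{2m}\Big(\frac{c_{2m+2}}{c_{2m}}\Big)^u .$$
By \eqref{eq:cs},
$$\theta_d(s)\ge\Big(\frac{2m-1}{2m+1}\cdot\frac{2m+d}{2m+d-2}\Big)^u\ge\frac{2m-1}{2m+1}.$$

\noindent\textbf{Part 3}: By \eqref{eq:mono}, $I_2\ge c_2=1/d$. For $s\le2$ we have $I_s\ge I_2$, and an orthonormal basis has energy $1/d$. For $s\ge2$ we have $I_s\ge I_2^{s/2}$. Thus
\begin{equation}\label{eq:crude}
\En_d(s)=d^{-1}\quad(s\le2),\qquad\qquad\En_d(s)\ge d^{-s/2}\quad(s\ge2).
\end{equation}
If $s<2$, then $\theta_d(s)\sim d^{s/2-1}/M_s\to0$ as $d\to\infty$. If $s\ge2$, then $\E|G|^s\ge d^{s/2}$, so $\theta_d(s)\ge1/M_s$. For $2\le s<4$, Lemma \ref{lem:codes} and \eqref{eq:cs} show that $1/M_s$ is the infimum.

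The last assertion follows from Theorem \ref{th:main} and parts 2 and 3, since $M_s\to3$ as $s\to4$.
\end{proof}

\section{Specific models: Proofs of Theorems \ref{th:index} and \ref{th:rank1}}\label{sect:models}

\subsection{Checking the geometric assumptions}

\begin{lemma}\label{lem:ipnc}
Consider \eqref{Ridge} with finite data, and put $\tau=1-\eta\delta$. Suppose that all values of $A$ are invertible. Suppose also that among the feature vectors there are linearly independent, pairwise non-orthogonal $z_1,\dots,z_d$ with $\eta|z_i|^2>2\tau$. Then {\rm(i-p-nc)} holds.
\end{lemma}

\begin{proof}
A batch made of $b$ copies of $z_i$ produces the matrix $g_i=\tau\Id-\eta z_iz_i^\top$. It has an eigenvalue $\lambda_i<-\tau$ on $v_i=z_i/|z_i|$, and the eigenvalue $\tau>0$ on $v_i^\perp$. This gives the second property. Moreover,
\begin{equation}\label{eq:power}
g_i^n=\tau^n\Id+(\lambda_i^n-\tau^n)v_iv_i^\top .
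\end{equation}

Suppose that a finite union of nonzero proper subspaces is invariant. Each $g_i$ permutes those of the subspaces that have the largest dimension. If $W$ is one of them, there is $n\ge1$ with $g_i^nW=W$ for all $i$. By \eqref{eq:power}, $v_iv_i^\top W\subset W$. Some $v_i$ is not orthogonal to $W$, and therefore lies in $W$. Then every $v_j$ lies in $W$, because $\sk{v_i,v_j}\ne0$. So $W=\R^d$, a contradiction.

Finally, let $x\ne0$ belong to an invariant closed convex cone, and choose $i$ with $\sk{x,v_i}\ne0$. By \eqref{eq:power}, the sequence $|\lambda_i|^{-n}g_i^nx$ has the two limit points $\pm\sk{x,v_i}v_i$. So the cone contains a line.
\end{proof}

\begin{lemma}\label{lem:approx}
Fix $\eta$ and $b$ in {\rm(Rank1)}. Every compactly supported law of $a_1$ is a weak limit of uniform laws on finite subsets of a fixed ball, for each of which {\rm(i-p-nc)} holds.
\end{lemma}

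\begin{proof}
Approximate the law by empirical measures of $N$ points of its support, with $N\to\infty$. Add $d$ points of length $2\eta^{-1/2}$. Distinctness of the points, and the independence, non-orthogonality and invertibility required in Lemma \ref{lem:ipnc}, amount to the nonvanishing of finitely many polynomials in the points. None of these polynomials is identically zero; for $\det A$, note that it equals $1$ when all points are $0$. An arbitrarily small perturbation therefore meets all the conditions.
\end{proof}

\subsection{Ridge regression}

\begin{proof}[Proof of Theorem \ref{th:index}]
\textbf{Step 1}: If $\aiso\le2m$, then $h(2m)\ge1$ by \eqref{eq:index}. Theorems \ref{th:main} and \ref{th:constant} give $k(2m)\ge1$, so $\alpha\le2m$. This is \eqref{eq:round}.

\medskip\noindent\textbf{Step 2}: We show that for $\beta,s>0$,
\begin{equation}\label{eq:criterion}
\En_d(s)^{1/s}<c_\beta^{1/\beta}\ \text{ for some }d\qquad\Longrightarrow\qquad\Psi(\beta)>s .
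\end{equation}
Let $\nu$ minimize $I_s$ in this dimension. For large $N$, choose $N$ unit vectors that span $\R^d$ and are pairwise non-orthogonal, in such a way that their uniform distribution $\nu_N$ converges weakly to $\nu$. Let $a_1$ have law $\nu_N$, and put
$$A=\eta_N\big(N^{-1}\Id-a_1a_1^\top\big),$$
where $\eta_N>0$ is determined by $h(\beta)=1$. Then $\eta_N\to c_\beta^{-1/\beta}$. For large $N$ this is the model \eqref{Ridge} with $b=1$ and $\delta=\eta_N^{-1}-N^{-1}>0$, and it satisfies (i-p-nc) by Lemma \ref{lem:ipnc}.

Since $|Ax|$ is not constant on $S$, the function $t\mapsto h(t)^{1/t}$ is strictly increasing. Hence $\aiso=\beta$. By Lemmas \ref{lem:example} and \ref{lem:cont},
$$\lim_{N\to\infty}k(s)=c_\beta^{-s/\beta}\En_d(s)<1 .$$
So $\alpha>s$ for large $N$, and $\alpha<\infty$ by Step 1. The model is regular, which proves \eqref{eq:criterion}.

\medskip\noindent\textbf{Step 3}: Recall that $\sqrt d\,c_\beta^{1/\beta}\to M_\beta^{1/\beta}$. If $M_\beta^{2m/\beta}>M_{2m}-1$, the second part of Lemma \ref{lem:codes} shows that \eqref{eq:criterion} applies to every $s<2m$. The condition on $\beta$ holds at $\beta=2m$, and by continuity near it. This proves part 2.

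For $m=1$ the condition is void, because $M_2=1$. So $\Psi=2$ on $(0,2]$. If $\beta>2$, then $M_\beta^{1/\beta}>1$, and the first part of Lemma \ref{lem:codes} shows that \eqref{eq:criterion} applies to every $s<4$. This proves part 1.

If $\beta$ is not an even integer, then $\En_d(\beta)<c_\beta$ by Theorem \ref{th:constant}. Since $\En_d(s)\le\En_d(\beta)$ for $s\ge\beta$, \eqref{eq:criterion} applies to some $s>\beta$. This proves part 3.
\end{proof}

\subsection{Least squares}

\begin{proof}[Proof of Theorem \ref{th:rank1}]
By Lemmas \ref{lem:cont} and \ref{lem:approx}, finitely many strict inequalities for values of $k$ and $h$ pass from a compactly supported law of $a_1$ to finite data with (i-p-nc). Also, $\aiso<\infty$ implies $\alpha<\infty$ by \eqref{eq:round}. So it is enough to find compactly supported laws with the required strict inequalities. Below, $J$ is uniform on $\{1,\dots,d\}$.

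\medskip\noindent\textbf{Part 1}: Let $a_1=v\in S$. The ratio $k(s)/h(s)$ does not change when $A$ is multiplied by a nonzero constant, and $-\eta^{-1}(\Id-\eta vv^\top)\to vv^\top$ as $\eta\to\infty$. The claim follows from Theorem \ref{th:main} and Lemma \ref{lem:cont}.

\medskip\noindent\textbf{Part 2}: For even $s$ there is no such model, by \eqref{eq:round}. Otherwise $\En_d(s)<c_s$, and we choose $\lambda>0$ with
$$\lambda\En_d(s)<s/d<\lambda c_s .$$
Let $v$ have a law $\nu$ that minimizes $I_s$, and put $Tf(x)=\E f(vv^\top x)$. Take $\eta=b$. For small $t>0$, let $a_1$ be the long vector $t^{-1/2}v$ with probability $\lambda t^{1+s}$, and the short vector $t^{1/2}e_J$ otherwise.

We claim that if $f\in\Cf_s$ is continuously differentiable away from $0$, then uniformly on $S$,
\begin{equation}\label{eq:expansion}
P^sf=f+bt\Big(\lambda Tf-\frac sdf\Big)+o(t)\qquad(t\to0).
\end{equation}
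There are three cases.
\begin{itemize}
\item The batch has no long vector. This has probability $1-O(t^{1+s})$. The conditional mean of $f(Ax)$ is $f(x)-\frac{bt}d\sk{\nabla f(x),x}+o(t)$, and $\sk{\nabla f(x),x}=sf(x)$ by homogeneity.
\item The batch has exactly one long vector. This has probability $b\lambda t^{1+s}(1+o(1))$. Here $tA=-vv^\top+O(t)$, so the conditional mean is $t^{-s}(Tf(x)+o(1))$.
\item The batch has at least two long vectors. This has probability $O(t^{2+2s})$, and $f(Ax)=O(t^{-s})$.
\end{itemize}
Summing the three contributions gives \eqref{eq:expansion}.

By Lemma \ref{lem:example}, $U^\nu>0$ on $S$ and $TU^\nu=\En_d(s)U^\nu$. Hence a smooth $f\in\Cf_s$ close enough to $U^\nu$ satisfies $f>0$ and $\lambda Tf<\frac sdf$ on $S$. By \eqref{eq:expansion} and Lemma \ref{lem:test}, $k(s)<1$ for small $t$.

Next take $f=q$, so that $Tq=U^\nu$, and integrate \eqref{eq:expansion} against $\sigma$. For small $t$ this gives
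$$h(s)=1+bt(\lambda c_s-s/d)+o(t)>1 .$$
At the exponent $s/2$, the batches with a long vector contribute only $O(t^{1+s/2})$. So $h(s/2)=1-bts/(2d)+o(t)<1$. By \eqref{eq:index}, $s/2<\aiso<s<\alpha$.

\medskip\noindent\textbf{Part 3}: Choose $p$ with $1/4<p<2^{-s}$, and take $\eta=1$. Let $a_1=\sqrt3\,e_J$ with probability $p$, and $a_1=e_J$ otherwise. Then $A$ multiplies coordinate $J$ by $-2$ or by $0$. So $f(x)=\sum_i|x_i|^s$ is an eigenfunction of $P^s$, and
$$k(s)=1+\frac{2^sp-1}d<1 .$$
For $x\in S$, the value of $|Ax|^2$ is $1+3x_J^2$ or $1-x_J^2$. Since $c_2=1/d$ and $c_4=O(d^{-2})$, a Taylor expansion gives
$$h(s')=1+\frac{s'}{2d}(4p-1)+O(d^{-2}),$$
which exceeds $1$ for large $d$.
\end{proof}

\end{document}
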